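# A Hyper-Ackermannian Lower Bound on Branching-Time Cutoffs for One-Clock Timed Systems with Conjunctive Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spalazzi and Spegni gave constant and linear cutoffs for networks of timed automata with conjunctive guards, for specifications with one path quantifier. We show that with two nested quantifiers no multiply recursive cutoff exists, and in particular no primitive recursive one. The specification is fixed: every process always retains the possibility of entering its critical section. The networks run in dense time and have a single template, with one clock, the clock guards $c=1$ and $c>0$, and the invariant $c\le1$. We also show that parameterized model checking of this specification is hard for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. The main obstacle is that a conjunctive guard can never confirm that another process is present. We overcome it with a recursive counting construction.

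## 1 Introduction

A concurrent protocol is written once and then run by however many processes happen to be present, whereas a model checker examines one instance at a time. Cutoff theorems connect the two. For a process template $U$ and a specification $\phi$, they provide a number $m$ such that

$$\forall n\ge1.\ U^n\models\phi\qquad\text{iff}\qquad\forall n\in[1,m].\ U^n\models\phi .$$

Spalazzi and Spegni [15] obtained such a theorem for timed automata that synchronize through conjunctive guards. For a specification about one process their cutoff is $1$, $2$ or $2|U|+1$, whatever the clocks do. Their logic is a branching-time logic, but the theorem covers only formulae with a single path quantifier.

Their case study checks that a process can reach its critical section from the initial configuration. A natural next question is whether this remains possible whatever has happened so far:

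$$\varphi\ =\ \bigwedge_i A\,\mathcal G_{\ge0}\ E\,\mathcal F_{\ge0}\ cs(i).$$

Our main result is that the cutoff for $\varphi$ can be hyper-Ackermannian. From a number $k$ we construct, primitive recursively, a one-clock template that satisfies $\varphi$ with up to $H(k)$ processes and violates it in all sufficiently large instances. Here $H$ lies at level $\omega^\omega$ of the fast-growing hierarchy, in which Ackermann's function lies at level $\omega$. The same construction makes parameterized model checking of $\varphi$ hard for $\mathbf F_{\omega^\omega}$. It uses dense time, the invariant $c\le1$ and the punctual guard $c=1$. We prove lower bounds only.

A second contribution is the method. Erasing processes from a computation always leaves a legal computation, so a process that asks another one to store a bit cannot learn whether anybody did. Suppose, however, that exactly $x$ processes are present, that they are offered $x$ turns, and that none may be left over. Then every turn is really taken. A counter modulo $x$ thus gives a reliable tape of length $x$, and such a tape can manage larger counters. We iterate this using the order of the clock values, and diagonalize it using groups of processes with equal clock values.

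## 2 Related Work

**Cutoffs for Guarded Systems.** Emerson and Kahlon [9] proved cutoffs for untimed conjunctive systems. Außerlechner et al. [5] tightened them and added fairness. Jacobs and Sakr [12] showed that cutoffs for local deadlock detection are at least quadratic. This is the largest published lower bound on cutoffs that we know for this model. Aminof et al. [3] proved that one-index branching-time model checking is undecidable for pairwise rendezvous, where a process can detect its partner.

**Parameterized Timed Networks.** The closest work is [15], continued in [16]. André et al. [4] treat disjunctive guards with invariants. Abdulla and Jonsson [2] decided safety for one-clock networks with rendezvous, and we borrow their view of a configuration as a word of multisets ordered by clock values. Fast-growing lower bounds are known for lossy channel systems [7] and timed-arc Petri nets [11]. Those reductions use operations that succeed only if a message or token is present. Conjunctive guards have no such operation.

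**Subword-Closed Rewriting.** The patterns of Section 4 are products of simple regular expressions [1]. Iterated constraints of this kind appear in lossy tiling problems [6] and, without order, in sequential flows [8], whose finite optima are at most exponential [10]. Building each counter from a smaller one goes back to Stockmeyer [17] and Lipton [13]. Storing a number together with its complement also comes from [13].

## 3 Parameterized Networks of Timed Automata

We need only the case of the model of [15] with one template and one clock.

**Definition 1 (Template).** A *template* $U$ has a finite set $S$ of locations, an initial location $\mathit{init}$ and a clock $c$. We write $|U|=|S|$. Every location has a clock invariant, which is trivial for $\mathit{init}$. A transition has a source, a target, a clock guard, an optional reset of $c$, and a *conjunctive guard* "no other process is in $X$", where $X\subseteq S\setminus\{\mathit{init}\}$.

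The network $U^n$ consists of $n$ copies of $U$, which start in $\mathit{init}$ with their clocks at $0$. In a delay step, all clocks advance by the same real amount. In a discrete step, one process takes a transition whose guards hold. Invariants must hold at all times.

Our templates have a location $cs$ with trivial invariant.

**Definition 2 (Open and Locked Networks).**

- $U^n$ is *open* if, from every reachable configuration and for every $i$, it can reach a configuration with process $i$ in $cs$ and all others in $\mathit{init}$.
- $U^n$ is *locked* if some time-divergent computation visits a configuration from which no process can reach $cs$.

An open network satisfies $\varphi$ and a locked one violates it. This holds whether path quantifiers range over finite, infinite, maximal or time-divergent computations. It also holds whether or not configurations of zero duration are observed.

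For $x\ge1$ and ordinals below $\omega^\omega$ in Cantor normal form, let

$$G_0(x)=x+1,\qquad G_{\alpha+1}(x)=G_\alpha^{\,x}(x),\qquad G_{\alpha+\omega^{k+1}}(x)=G_{\alpha+\omega^k\cdot x}(x),$$

where superscripts on functions denote iteration. Put $H(k)=G_{\omega^k}(k)$. In the notation of Schmitz [14], induction gives $G_\alpha(x)=F_\alpha(x-1)+1$, and so $H(k)=F_{\omega^\omega}(k-1)+1$. We use two facts from [14, Section 2].

- $F_{\omega^\omega}$ eventually dominates every multiply recursive function.
- Acceptance by deterministic Turing machines working in time $F_{\omega^\omega}$ is complete for the deterministic class $\mathbf F_{\omega^\omega}$ under multiply recursive reductions.

## 4 A Word Model for Conjunctive Guards

We first work with an untimed model of word rewriting. Lemma 7 will translate it into templates.

A *cell* carries a letter and finitely many *pebbles*. A pebble has a fixed colour and is either spent or unspent. A *word* is a finite sequence of cells. Its *size* is its number of cells plus its number of pebbles.

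**Definition 3 (Rules and Patterns).** A *rule* $(a,o,b)$ applies to a cell with letter $a$. It performs the action $o$ and changes the letter to $b$, or removes the cell if $b=\bot$. The actions are:

- *skip*, which does nothing;
- *spend* $\gamma$, which turns at most one unspent pebble of colour $\gamma$ into a spent one;
- *clear* $\gamma$, which requires all the cell's pebbles of colour $\gamma$ to be spent, and makes them unspent.

For a finite set $A$ of rules, the *atom* $A^*$ rewrites any number of consecutive cells, each by a rule of $A$. The atom $A^{\le1}$ rewrites zero cells or one. A *pattern* is a sequence of atoms. It rewrites a whole word by splitting it into consecutive factors, one for each atom. In an atom, a letter $a$ abbreviates the rule $(a,\mathit{skip},a)$.

**Definition 4 (Device).** A *device* has a finite alphabet, a set of initial letters, and finitely many patterns. Each pattern has a label among $\tau,\mathit{in}_0,\mathit{in}_1,\mathit{out}_0,\mathit{out}_1,\mathit{alarm}$. A word is *initial* if all its letters are initial and all its pebbles are unspent.

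A *run* is a finite or infinite sequence of pattern applications that stops at the first alarm, if there is one. The label $\mathit{in}_b$ *reads* the bit $b$, and $\mathit{out}_b$ *writes* it.

We represent $x\ge1$ by the stream $p_x=(0^{x-1}1)^\omega$. An *$x$-run* is a run that reads a prefix of $p_x$, possibly all of it.

**Definition 5 (Computing a Function).** For a given input $x$, an initial word is:

- *perfect with value $y$* if no $x$-run from it raises the alarm, every $x$-run writes a prefix of $p_y$, and some $x$-run writes all of $p_y$;
- *mute* if no $x$-run writes;
- *exposed* if some $x$-run raises the alarm without having written;
- an *$x$-trap* if some $x$-run writes and no $x$-run raises the alarm.

A device *computes* $f$ if, for every $x\ge1$, some initial word is perfect with value $f(x)$, and every initial word is perfect with value $f(x)$, mute or exposed.

Intuitively, a word with too many cells gets stuck, and a word with too few can be caught.

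**Lemma 1 (Monotonicity Lemma).** *Erasing some cells throughout a run gives a run with the same labels.*

*Proof.* Every atom still applies after cells are erased from its factor. ∎

Let $T$ be a set of letters that have primed copies in the alphabet $\Sigma$. A *pick* is a pattern
$$(\Sigma\setminus T)^*\ \{(a,\mathit{skip},b')\}^{\le1}\ \Sigma^*\qquad(a,b\in T).$$
An *enumeration of length $m$* consists of $m$ picks, followed by a pattern that accepts no letter of $T$ and removes all primes.

**Lemma 2 (Enumeration Lemma).** *Let a word have no primed letters and $h$ cells with letters in $T$. Some enumeration of length $m$ can be completed iff $h\le m$. If $h=m$, then in every completed enumeration the $i$-th pick rewrites the $i$-th of these cells.*

*Proof.* A pick either primes the leftmost remaining $T$-cell or does nothing. All $h$ cells must be primed at the end. ∎

We next define devices with a hole, into which another device can be plugged.

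**Definition 6 (Frame).** A *frame* $K$ is a device with a placeholder letter $\bullet$, which occurs only in the rule $(\bullet,\mathit{skip},\bullet)$, and with finitely many *calls* $(s,\lambda,\rho,s')$. Here $s,s'$ are labels, and $\lambda=\lambda^-L^{\le1}$ and $\rho=R^{\le1}\rho^-$ are patterns. The sets $L,R$ consist of letters other than $\bullet$, and their two atoms are the *brackets* of the call.

Together with each call, $K$ must contain the call $(\mathit{alarm},\lambda,\rho,\mathit{alarm})$ and the alarm patterns $\lambda^-\bullet^*\rho$ and $\lambda\bullet^*\rho^-$.

For a device $D$, the device $K[D]$ is obtained as follows.

1. Take the disjoint unions of the alphabets and of the initial letters.
2. Replace $\bullet$ by all the letters of $D$.
3. Replace each call $(s,\lambda,\rho,s')$ by the patterns $\lambda e\rho$ with label $s$, where $e$ ranges over the patterns of $D$ with label $s'$.

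The frame $K$ *implements* an operator $\Phi$ if $K[D]$ computes $\Phi(f)$ whenever $D$ computes $f$.

**Definition 7 (Program).** A *program* is a nondeterministic Turing machine confined to $x$ initially blank squares. It also acts on a word, its *body*. The body alphabet contains $\bullet$, which is used as in a frame, and has a set of initial letters. It is partitioned into sets $L,R,N$ with $\bullet\in N$.

Besides ordinary machine steps, a program can apply a pattern to the body, write a bit, raise the alarm, or execute $\mathit{call}(s)$. With a device $D$ plugged in, $\mathit{call}(s)$ applies
$$N^*\,L^{\le1}\,e\,R^{\le1}\,N^* \tag{1}$$
for some pattern $e$ of $D$ with label $s$. At any call the program may instead raise the alarm, provided that one of the following applies to the body: pattern (1) with $e$ an alarm pattern of $D$, or $N^*\bullet^*R^{\le1}N^*$, or $N^*L^{\le1}\bullet^*N^*$.

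Suppose that the body has exactly one $L$-cell and exactly one $R$-cell, in this order. Then a call applies $e$ to exactly the factor between them, and the last two patterns do not apply.

A program has no input, but it can generate $p_x$, count to $x+1$ and store $O(x)$ bits. We apply the terms perfect, mute and exposed also to initial bodies, referring to the runs of the program on $x$ squares.

## 5 Lower Bound Theorem for Networks with Conjunctive Guards

Call a template *simple* if its only nontrivial clock guards are $c=1$ and $c>0$, and its only nontrivial invariant is $c\le1$.

**Theorem 1 (Lower Bound Theorem).** *From $k\ge1$ one can construct, primitive recursively, a simple template $U_k$ for which there is a number $n_k>H(k)$ such that*
$$U_k^n\models\varphi\quad\text{iff}\quad n\le n_k .$$
*Consequently, no multiply recursive function of $|U|$ is a cutoff for $\varphi$ on all simple templates $U$.*

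The proof has five steps. The *Tape Lemma* compiles programs into frames. The *Iteration Lemma* and the *Diagonalization Lemma* climb the fast-growing hierarchy. The *Trap Lemma* gives a device whose traps are all large. The *Implementation Lemma* turns traps into violations of $\varphi$.

**Lemma 3 (Tape Lemma).** *From a program $P$ one can construct a frame $K$, with two distinguished initial letters $q_0$ and $t$, such that the following hold in $K[D]$ for all $D$ and $x$.*

1. *For every initial body $w$, the $x$-runs from $q_0t^xw$ produce the same sequences of written bits and alarms as the runs of $P$ from $w$ on $x$ squares. Pebbles on the first $x+1$ cells are irrelevant.*
2. *Every other initial word is mute or exposed.*
3. *An initial word that can write before reading can raise the alarm in its first step.*

*Proof.* The frame has three disjoint kinds of letters:

- state letters, of which only $q_0$ is initial;
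- tape letters $T$ and their primed copies, of which only the blank $t$ is initial;
- the body letters $B$.

One pattern is the alarm pattern $T^*B^*$. Every other pattern or call consists of an atom $\{(q,\mathit{skip},q')\}^{\le1}$ on state letters, then a part on tape letters, then a part on body letters.

An initial word that admits a step therefore has the form $t^hw$ or $q_0t^hw$. A word $t^hw$ can raise the alarm at once. In $q_0t^hw$, the state atom must rewrite the first cell at every step, so this cell is a reliable finite control.

A *scan* is an enumeration of the tape cells that reads a bit after each pick and stops picking when the bit is $1$. A *short scan* reads the bit before each pick instead. In an $x$-run they have lengths $x$ and $x-1$, and each consumes one period of $p_x$.

The control begins either with a short scan followed by the alarm, or with a scan that marks the first square as the head position. This proves (3). By Lemma 2, the word is exposed if $h<x$ and mute if $h>x$. This proves (2).

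Let $h=x$. The short scan cannot be completed. Every completed scan reads and rewrites the tape cells exactly, from left to right. One machine step is a nondeterministic letter-to-letter finite transduction of the tape, so the control can simulate it by one scan. A scan that is never completed causes no output and no alarm.

Every other instruction is a single pattern or call whose tape part is $T^*$. For $\mathit{call}(s)$ we use
$$\big(\tau,\ \ \{(q,\mathit{skip},q')\}^{\le1}T^*N^*L^{\le1},\ \ R^{\le1}N^*,\ \ s\big).$$
The alarms that Definition 6 adds to this call are exactly those of Definition 7. This proves (1). ∎

To implement an operator, it now suffices to give a program whose initial bodies satisfy the conditions of Definition 5.

**Lemma 4 (Iteration Lemma).** *Some frame implements the operator $\Phi_0(f)(x)=f^x(x)$.*

*Proof.* Let $D$ compute $f$. The body has three *delimiter* letters $\#$, $[$ and $]$, of which only $\#$ is initial, and their primed copies. We take $L=\{[\}$ and $R=\{]\}$.

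The program first enumerates the delimiters. It either uses length $x$ and raises the alarm, or uses length $x+1$ and continues. A body with fewer than $x+1$ delimiters is therefore exposed, and a body with more is mute. It remains to consider
$$w_0\,\#\,w_1\,\#\cdots\#\,w_x\,\#\,w_{x+1}.$$
We regard $w_1,\dots,w_x$ as the words of $x$ copies of $D$.

The program stores buffers $0,\dots,x$, each of which is empty or holds one bit, and one flag for each copy. It refills buffer $0$ with the successive bits of $p_x$. It repeatedly chooses one of two moves.

- *Advance copy $j$.* Choose a label $s\ne\mathit{alarm}$. If $s=\mathit{in}_b$, buffer $j-1$ must hold $b$, and it is emptied. If $s=\mathit{out}_b$, buffer $j$ must be empty. It then receives $b$, and flag $j$ is set. By an enumeration of length $x+1$, turn the $j$-th delimiter into $[$, the next into $]$, and all others into $\#$. Execute $\mathit{call}(s)$.
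- *Output.* If all flags are set and buffer $x$ holds a bit, write the bit and empty the buffer.

By Lemma 2, a call acts on exactly the word of copy $j$. It can raise the alarm exactly when that copy can.

Put $y_0=x$ and $y_i=f(y_{i-1})$. Let $j$ be the least index in $[1,x]$ such that $w_j$ is not perfect with value $y_j$ on input $y_{j-1}$. Let $j=x+1$ if there is none. By induction on $i$, in every run of the program each copy $i\le\min(j,x)$ performs a $y_{i-1}$-run.

Conversely, fix for each $i<j$ a $y_{i-1}$-run of copy $i$ that writes all of $p_{y_i}$. Whenever a copy needs a bit from an empty buffer, recursively advance its predecessor along the fixed run to its next write. If $j\le x$, the program can in this way make copy $j$ perform any finite $y_{j-1}$-run, without itself writing.

If $j\le x$, then $w_j$ is mute or exposed. In the first case flag $j$ is never set, so the body is mute. In the second case the body is exposed.

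If $j=x+1$, no alarm is possible and every run writes a prefix of $p_{y_x}$. Advance each copy until its flag is set, and then keep advancing copy $x$ and writing its bits. This run writes all of $p_{y_x}$. So the body is perfect with value $y_x=f^x(x)$. Such a body exists because $D$ has a perfect word for every input. ∎

**Lemma 5 (Diagonalization Lemma).** *From a frame $K$ that implements $\Phi$ one can construct a frame that implements the operator $\Phi'(f)(x)=\big(\Phi^x(f)\big)(x)$.*

*Proof.* We give one program, depending only on $K$, that on $x$ squares simulates the device
$$E=K[K[\cdots K[D]\cdots]]$$
on input $x$. There are $x$ copies of $K$, called *layers* and numbered from the outside. If $D$ computes $f$, then $E$ computes $\Phi^x(f)$.

*Steps of $E$.* Every pattern of $E$ has the form
$$\lambda_1\cdots\lambda_{j-1}\ e\ \rho_{j-1}\cdots\rho_1\qquad(1\le j\le x+1). \tag{2}$$
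Here $(s_i,\lambda_i,\rho_i,s_{i+1})$ is a call of layer $i$. The pattern $e$ has label $s_j$ and belongs to layer $j$, or to $D$ if $j=x+1$. The label of (2) is $s_1$. In layer $i$, the placeholder stands for the letters of the deeper layers and of $D$. Call a step *tight* if each of the $2(j-1)$ brackets of these calls matches a cell.

We use the following observation.

$(*)$ *Suppose that $\lambda_1\cdots\lambda_i\bullet^*\rho_i\cdots\rho_1$ applies to a word, with all brackets of the layers before $i$ matching a cell and some bracket of layer $i$ matching none. Then the word has a tight alarm step.*

Indeed, Definition 6 provides the alarm pattern of layer $i$ that omits this bracket, and the alarm versions of the outer calls.

In particular, a word with a non-tight step has a tight alarm step. Hence all $x$-runs from a perfect word are tight, and an exposed word is exposed by a tight run.

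*Addresses.* The program's *own* letters are the letters of $K$ other than $\bullet$, extended with finitely many marks. Its initial own letters are the unmarked initial letters of $K$. Choose two colours, red and blue, that occur in no rule of $K$. An own cell has *address* $j\in[1,x]$ if it has exactly $j$ red and $x-j$ blue pebbles. It is *light* if it has fewer than $x$ red and blue pebbles in total.

The program can *test* that all own cells with a given mark have at most $m$ red pebbles. It applies *spend red* to all these cells $m$ times and then applies *clear red* to them, skipping the other cells. The test can be completed iff the bound holds, and it leaves the pebbles unspent. Blue pebbles are tested in the same way. The bound $-1$ is tested by checking that no cell has the mark.

*Preparation.* The program starts with two loops.

1. For $i=0,\dots,x-1$, it marks some own cells, tests that they have at most $i$ red and at most $x-1-i$ blue pebbles, and removes them.
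2. For $j=1,\dots,x$, it marks some own cells, tests that they have at most $j$ red and at most $x-j$ blue pebbles, and records them as approved.

It then checks that all own cells are approved, and erases the marks.

Exactly the light cells can be removed. A cell that is not light can be approved iff it has an address. So a body with an own cell that is neither light nor addressed is mute.

In the remaining case, let $w'$ be the body $w$ without its light cells. By Lemma 1, every run from $w$ gives a run from $w'$ with the same output and alarms. Conversely, the preparation can turn $w$ into $w'$, and a completed preparation leaves $w'$ unchanged. We may therefore assume that every own cell has an address. Reading addresses as layers, we identify the body with a word of $E$.

*Selection.* To *select* layer $j$, the program gives every own cell one of the marks $<$, $=$, $>$. It then tests these bounds:

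| Mark | Bounds |
|---|---|
| $<$ | at most $j-1$ red |
| $=$ | at most $j$ red and at most $x-j$ blue |
| $>$ | at most $x-j-1$ blue |

Selection can be completed iff every mark correctly compares the address of its cell with $j$.

*Simulating a step.* Let $L$ and $R$ consist of the own letters with the *end marks* $\langle$ and $\rangle$, respectively. The program chooses a label $s_1$. If it is $\mathit{in}_b$, then $b$ must be the next bit of the program's own copy of $p_x$. The program then goes through stages $j=1,2,\dots$

At a stage $j\le x$, it selects layer $j$ and chooses one of the following:

- a pattern $e$ of $K$ with label $s_j$;
- a call $(s_j,\lambda,\rho,s_{j+1})$ of $K$, in which case we put $e=\lambda\bullet^*\rho$.

Let $\hat e$ be $e$ with the letters of $K$ read on cells marked $=$, and with $\bullet$ read on cells marked $>$ and on cells of $D$. It accepts no cell that has an end mark. If a call was chosen, its brackets put the marks $\langle$ and $\rangle$ on the cells that they match.

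The program applies $\hat e$ if $j=1$. Otherwise it applies $N^*L^{\le1}\hat e\,R^{\le1}N^*$, modified to erase the old end marks. If a call was chosen, it moves to stage $j+1$. At stage $x+1$ it executes $\mathit{call}(s_{x+1})$ and erases the end marks. After the last stage it advances in $p_x$, writes, or raises the alarm, as $s_1$ requires.

*Correctness.* Suppose that all brackets so far have matched a cell. Then every stage $j>1$ starts with exactly one $\langle$ and one $\rangle$. They enclose precisely the factor that $\lambda_1\cdots\lambda_{j-1}$ and $\rho_{j-1}\cdots\rho_1$ leave to the inner pattern. The stages together therefore perform a tight step (2), and every tight step can be performed in this way. An alarm raised at the call of stage $x+1$ is also a tight alarm step of $E$, by the alarm versions of the $x$ calls. An unfinished simulation has no other visible effect.

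Thus the program can simulate every tight $x$-run of $E$. Conversely, each of its runs simulates a tight $x$-run until some bracket matches no cell. If this happens, $(*)$ shows that the run simulated so far can be extended by an alarm. There are three cases.

- If the word is perfect for $E$, no bracket is ever empty. The body is then perfect with the same value.
- If the word is exposed for $E$, the program can simulate a tight exposing run. The body is exposed.
- Otherwise the word is mute and not exposed for $E$. Then neither a write nor an empty bracket can occur, so the body is mute.

Finally, take a perfect word of $E$ with value $\Phi^x(f)(x)$. Change the red and blue pebbles of each cell of layer $j$ to give it address $j$. No rule of $E$ touches these pebbles, so the word remains perfect. It gives a perfect body. ∎

**Lemma 6 (Trap Lemma).** *From $k\ge1$ and a Turing machine $M$ one can construct, primitive recursively, a device $Z$ with two properties. It has a $k$-trap iff $M$ accepts the blank tape within $H(k)$ squares. Every $k$-trap has more than $H(k)$ cells.*

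*Proof.* Define $\Phi_{i+1}(f)(x)=\Phi_i^x(f)(x)$. By induction on $i$, we have $\Phi_i(G_\alpha)=G_{\alpha+\omega^i}$ whenever the Cantor normal form of $\alpha$ has no exponent below $i$.

A program with no calls and an empty body gives a device, by Lemma 3 with the empty device plugged in. The program that writes $p_{x+1}$ gives a device that computes $G_0$. Lemma 4 and $k$ applications of Lemma 5 give a frame that implements $\Phi_k$. Plugging the former into the latter, we obtain a device $D$ that computes $G_{\omega^k}$. Each application takes elementary time, so the construction is primitive recursive.

Let $D'$ be the device of the program that runs $M$ on its squares and writes a bit if $M$ accepts. This program never raises the alarm. Let $\Sigma,\Sigma'$ be the disjoint alphabets of $D,D'$. The device $Z$ has the letters and initial letters of both. For patterns $e$ of $D$ and $e'$ of $D'$, it has these patterns:

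- $e\,\Sigma'^*$ with the label of $e$, if $e$ does not write;
- $\Sigma^*e'$ with the label of $e'$, if $e'$ does not read;
- $e\,e'$ with label $\tau$, if $e$ writes the bit that $e'$ reads.

A $k$-trap admits a step, so it has the form $uv$ with $u$ over $\Sigma$ and $v$ over $\Sigma'$. The word $u$ is not exposed, and $v$ has no immediate alarm. By Lemma 3(3), $v$ must read before it writes, so $u$ is not mute. Hence $u$ is perfect with value $H(k)$.

It follows that the finite runs of $v$ inside $Z$ are exactly its finite $H(k)$-runs. So $v$ is neither mute nor exposed on input $H(k)$. By Lemma 3, $v=q_0t^{H(k)}$ and $M$ accepts within $H(k)$ squares.

Conversely, if $M$ accepts within $H(k)$ squares, then a perfect $u$ followed by $q_0t^{H(k)}$ is a $k$-trap. ∎

**Lemma 7 (Implementation Lemma).** *From a device $Z$ and $k\ge1$ one can construct, in elementary time, a simple template $U$ such that $U^n$ is locked if $Z$ has a $k$-trap of size less than $n$, and open otherwise.*

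Intuitively, one process takes control and builds a word out of the others. Once the word has written a bit, control can be released only through an alarm.

*Proof.* Pebbles whose colour occurs in no rule of $Z$ are irrelevant, so we disregard those colours.

*Locations.* Apart from $\mathit{init}$, there are token locations and controller locations.

A *token* location has the invariant $c\le1$. It records an original value, a current value, a parity and a *busy* bit. A token is either a *head*, whose value is a letter or $\bot$, or a *pebble*, whose value is a colour with a spent bit.

The *controller* locations have trivial invariants. They are $cs$, $\mathit{restore}(0)$, $\mathit{restore}(1)$, and finitely many *gaps* and *slots*. Gaps and slots record a phase in $\{0,1,2\}$, a parity $\pi$, a position in $p_k$ modulo $k$, and the progress through a pattern. A slot also carries a *command*, which is *create*, *idle* or a rule.

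Saying that a token moves *at* certain controller locations means that its guard forbids all the other controller locations. This is a conjunctive guard, and so are all the conditions on other processes below.

*Controller transitions.*

- **C1.** If all others are in $\mathit{init}$, a process can move from $\mathit{init}$ to $cs$, or to the gap of phase $0$, resetting $c$. From $cs$ and from every location of phases $0$ and $1$, it can return to $\mathit{init}$.
- **C2.** Moving from a gap to a slot requires $c>0$ and that no token is busy. Moving from a slot to a gap resets $c$.
- **C3.** In phase $0$, the controller visits any number of *create* slots. From the gap it can start phase $1$, with $\pi=0$ and at the beginning of $p_k$.
- **C4.** In phases $1$ and $2$, it repeatedly chooses a pattern whose label agrees with the position in $p_k$. Alarm patterns are allowed only in phase $2$. It visits slots whose rules spell a word of the pattern, read as a regular expression, interleaved with any number of *idle* slots. Then, from a gap and provided that no token has parity $\pi$, it flips $\pi$ and updates the position. This last transition leads to $\mathit{restore}(\pi)$, with the new $\pi$, after a write in phase $1$. It leads to $\mathit{init}$ after an alarm, and to a gap otherwise.
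- **C5.** From every gap or slot of phase $2$, it can move to $\mathit{restore}(\pi)$. If no token has parity $\pi$, it can move from there to $\mathit{restore}(1-\pi)$. If, moreover, all tokens have their original values, it can instead start phase $2$ in a gap, with parity $1-\pi$ and at the beginning of $p_k$, resetting $c$.

*Token transitions.* To *fire* is to take a transition with guard $c=1$ that resets $c$ and flips the token's parity. A token fires only at controller locations of its own parity.

- **T1.** At a *create* slot, a process in $\mathit{init}$ can reset $c$ and become a token of parity $0$. It becomes either an unspent pebble or, if no other head is busy, a busy head with an initial letter. This is its original value.
- **T2.** At a slot with rule $(a,o,b)$, a head with value $a$ can fire if no other head is busy. It takes the value $b$ and becomes busy.
- **T3.** At such a slot, pebbles can fire with unchanged value, subject to two exceptions. If $o$ is *spend* $\gamma$, an unspent $\gamma$-pebble may alternatively become spent and busy as it fires, provided that no other pebble is busy. If $o$ is *clear* $\gamma$, a $\gamma$-pebble can fire only if it is spent, and it becomes unspent.
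- **T4.** At an *idle* slot, pebbles and heads with value $\bot$ can fire with unchanged value.
- **T5.** At $\mathit{restore}(\pi)$, any token of parity $\pi$ can fire and resume its original value.
- **T6.** At a gap, a token can stop being busy. If no controller location is occupied, a token can return to $\mathit{init}$.

*Sessions.* By C1 there is never more than one controller. A *session* lasts from the controller's entry into phase $0$ until its return to $\mathit{init}$. It starts without tokens. All its tokens are born in phase $0$, and none leaves during the session.

By C2 and C5, different visits to slots in a session occupy disjoint closed time intervals. At most one head is born or fires in each visit. In particular, heads have distinct birth times.

From phase $1$ on, the flips of $\pi$ divide the session into *rounds*. By the parity conditions, each token fires exactly once in each completed round. A token born at time $\theta$ therefore fires in round $r$ at time $\theta+r$. If the first round is completed, the oldest token has fired strictly after the last *create* slot. Any two birth times then differ by less than $1$.

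Between rounds, the configuration represents a word. Its cells are the heads with value other than $\bot$, in order of birth, each with the pebbles born at the same instant. Other tokens are ignored. Let $w$ be the word at the end of phase $0$. It is initial and has size less than $n$.

*Soundness.* A round completed under C4 applies its pattern to the represented word. Indeed, the tokens of a cell fire at the same instant, and hence in the same slot. By T2–T4, that slot carries a rule, and the cell is rewritten by it. Different cells use different slots, in the order of the word. Slots used by no cell only shorten the factors matched by the atoms.

*Completeness.* Suppose that the controller is about to choose a pattern, that birth times differ by less than $1$, and that its clock was last reset strictly before the next firing time. Then it can carry out any step of $Z$ with a permitted label. At each firing instant it visits one slot for zero time. The slot carries the rule for the cell that fires at that instant, or *idle* if there is no such cell. Tokens stop being busy in the gaps. The timing assumptions hold again afterwards.

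*If there is no $k$-trap of size less than $n$.* It suffices to bring all processes back to $\mathit{init}$, since any process can then enter $cs$. If there is no controller, the tokens return by T6. A controller in $cs$, phase $0$ or phase $1$ can return first, by C1.

Otherwise phase $1$ has been completed, so by soundness $w$ has a $k$-run that writes. Since $w$ is not a trap, it also has a $k$-run that raises the alarm. The controller moves to $\mathit{restore}(\pi)$, unless it is already there. It lets the current round finish and spends one more full round in the other restore location. The invariants permit this, because all firings of a round are due before any firing of the next.

At the instant of the last firing it starts phase $2$, with the word $w$. By completeness it can simulate the alarm run and return to $\mathit{init}$. The tokens follow by T6. Hence $U^n$ is open.

*If $w$ is a $k$-trap of size less than $n$.* One process becomes the controller. It creates the cells of $w$ in slots of zero duration, at increasing times in $(0,1)$. The unused processes stay in $\mathit{init}$. By completeness, the controller can simulate a $k$-run up to its first write and reach a restore location.

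From then on, every start of phase $2$ has the word $w$ and is at the beginning of $p_k$. By soundness, no alarm round is ever completed. The controller thus never returns to $\mathit{init}$, and by C1 no process enters $cs$. Alternating between the two restore locations lets time diverge. Hence $U^n$ is locked. ∎

*Proof of Theorem 1.* Apply Lemma 6 to $k$ and a machine that accepts at once. Let $n_k>H(k)$ be the least size of a $k$-trap of the resulting device. Lemma 7 gives a template $U_k$ such that $U_k^n$ is open for $n\le n_k$ and locked for $n>n_k$.

Suppose that $g$ is multiply recursive and that $g(|U|)$ is always a cutoff. Then $g(|U_{k+1}|)>H(k+1)>F_{\omega^\omega}(k)$ for all $k$. The left side is a multiply recursive function of $k$, which is a contradiction. ∎

The same lemmas limit every verification method, whether or not it uses cutoffs.

**Theorem 2 (Hardness Theorem).** *Deciding whether a given simple template $U$ satisfies $U^n\models\varphi$ for all $n\ge1$ is $\mathbf F_{\omega^\omega}$-hard under multiply recursive reductions.*

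*Proof.* Let $M_0$ be a deterministic machine working in time $F_{\omega^\omega}$, and let $u$ be an input. Let $M$ write $u$ and then simulate $M_0$, and put $k=|u|+1$. Then $M$ needs at most $F_{\omega^\omega}(|u|)+1=H(k)$ squares. Lemmas 6 and 7 give, primitive recursively, a template that violates $\varphi$ for some $n$ iff $M_0$ accepts $u$. The class $\mathbf F_{\omega^\omega}$ is closed under complement. ∎

The EXPSPACE bound stated in [15] for TCTL is derived from the cutoff theorem, and so concerns formulae with one path quantifier. Theorem 2 shows that it does not extend to nested TCTL.

## 6 Case Study

The template $U_k$ can itself be read as a mutual exclusion protocol. We evaluate on it the three formulae that [15] checks on Fischer's protocol, together with $\varphi$.

| | Formula | Outcome in $U_k^n$ |
|---|---|---|
| (1) | $\bigwedge_i E\mathcal F_{\ge0}\,cs(i)$ | true for all $n$ |
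| (2) | $\bigwedge_{i\ne j}A\mathcal G_{\ge0}\,\neg(cs(i)\wedge cs(j))$ | true for all $n$ |
| (3) | $\bigwedge_i A\mathcal F_{\ge0}\,cs(i)$ | false for all $n$ |
| (4) | $\bigwedge_i A\mathcal G_{\ge0}E\mathcal F_{\ge0}\,cs(i)$ | true iff $n\le n_k$ |

Rows (1) and (2) follow from C1. Formula (3) fails because all processes may wait in $\mathit{init}$ forever. These are the three outcomes reported for Fischer's protocol.

Moreover, no instance has a deadlock or a timelock. From every reachable configuration, either all processes can return to $\mathit{init}$, or the controller can alternate between the restore locations while time diverges.

None of these checks reveals the defect in row (4). The critical section can become permanently inaccessible, but only in instances with more than $H(k)$ processes.

## 7 Conclusions

The cutoff theorem for timed networks with conjunctive guards cannot be extended to the branching-time logic of [15] with any multiply recursive bound. One fixed formula, one template and one clock suffice to show this, and the same restrictions already give $\mathbf F_{\omega^\omega}$-hardness.

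We have not proved an upper bound, so we do not claim that the level $\omega^\omega$ is exact. The construction also relies on the guard $c=1$ and the invariant $c\le1$, which preserve the order and the equalities of clock values indefinitely. Two directions remain: (a) finding the exact complexity of $\varphi$ with one clock, and (b) determining how large its cutoffs can be when punctual guards are excluded.
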